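# A Short Proof of the Nagaev Inequality for Averaged Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lou, Zhu and Wu (2022) bounded the error tail of averaged stochastic gradient descent in a heavy-tailed linear model by a Gaussian term plus a polynomial term. We give an elementary proof whose only imported probabilistic tools are symmetrization and Khintchine's inequality. The main difficulty is a random variance, and we control it by a telescoping inequality that holds on every sample path. One argument covers polynomially decaying, constant and arbitrary deterministic step sizes. It also removes the original side conditions on the moment index and on the constant step size. For decaying step sizes, we show that the original description of the constants needs a correction: over short runs they must in general depend on the initial step size.

**Keywords:** averaged stochastic gradient descent, Nagaev inequality, heavy tails, symmetrization.

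## 1. Introduction

Averaged stochastic gradient descent (ASGD) is asymptotically normal (Polyak and Juditsky, 1992). If the noise has only $q>2$ moments, however, a single large observation can cause a deviation that the normal limit does not predict. For independent sums, the inequality of Nagaev (1979) captures both effects. Lou, Zhu and Wu (2022), hereafter LZW, established its analogue for ASGD in linear regression:

$$
\mathbb P\big(|\omega^\top(\bar\theta_T-\theta^\star)|>x\big)\le \frac{C_0|\theta_0-\theta^\star|^\psi}{(Tx)^\psi}+\frac{C_1W_q}{T^{q-1}x^q}+C\exp\Big(-\frac{C_2Tx^2}{W_2}\Big).\tag{1}
$$

The notation is recalled below. Their Theorem 2 treats step sizes $\eta_0t^{-\alpha}$, and their Theorem 4 treats constant step sizes.

LZW apply Nagaev's inequality conditionally on the design. They must then show that the conditional variance, a sum of dependent terms built from random matrix products, is concentrated. To do so they resample one mini-batch at a time, estimate martingale projections, and use Burkholder's inequality to approximate the variance by an $L$-dependent sum. A second application of Nagaev's inequality, a logarithmic threshold and an asymptotic comparison complete the argument. The choice of $L$ leads to an extra hypothesis in each theorem.

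Subsequent work has mainly widened the setting. Zhang, Lou and Wu (n.d.) and Li et al. (2025) treat general stochastic gradient recursions through functional dependence measures. The latter bound is for constant step sizes, and its polynomial term contains a power of $\log T$. Suvorikova et al. (2026) apply the martingale inequality of Mollenhauer and Fiedler (2025) under deterministic bounds on the conditional noise moments. Such bounds generally fail for a random design, where the gradient noise grows with the iterate. Wu (2026) allows this growth in stationarity bounds for nonconvex SGD, with a step size restricted by the confidence level. We are not aware of an earlier elementary proof of (1).

**Contribution.** We prove (1) without studying the fluctuations of the variance around its mean. By Jensen's inequality and telescoping, the variance is at most a deterministic quantity plus a sum with negative drift. A short convexity lemma bounds that sum. Combined with symmetrization, the same lemma also replaces Nagaev's inequality. No coupling, projection estimate, $L$-dependent approximation or asymptotic comparison is needed.

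We retain from LZW the decomposition of the error and the moment contraction of the recursion. The new ingredient is the pathwise variance bound (10).

**Organization.** Section 2 fixes the setting, and Section 3 states the results. Section 4 explains the correction to the constants. Section 5 contains the complete proofs, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$, and $u_+=\max\{u,0\}$. The relation $a\lesssim b$ means that $a$ is at most $b$ times a constant **depending only on $q$**. Sums over $t$ run from $1$ to $T$ unless indicated otherwise.

### 2.2 Linear model setting

Let $y_i=X_i^\top\theta^\star+\epsilon_i$, where the pairs $(X_i,\epsilon_i)\in\mathbb R^p\times\mathbb R$ are i.i.d. and $X_i$ is independent of $\epsilon_i$. Suppose $\mathbb EX_iX_i^\top=\Sigma$, $\mathbb E\epsilon_i=0$ and $\mathbb E\epsilon_i^2=\sigma^2>0$. For the mini-batch $\mathcal B_t=\{(t-1)B+1,\dots,tB\}$, put

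$$
A_t=\frac1B\sum_{i\in\mathcal B_t}X_iX_i^\top,\qquad \mathcal E_t=\frac1B\sum_{i\in\mathcal B_t}X_i\epsilon_i .
$$

We run mini-batch SGD for the squared loss from a fixed $\theta_0$, with deterministic step sizes $\eta_t>0$. The errors $\Delta_t=\theta_t-\theta^\star$ obey

$$
\Delta_t=(I-\eta_tA_t)\Delta_{t-1}+\eta_t\mathcal E_t,\tag{2}
$$

and the estimate is $\bar\theta_T=T^{-1}\sum_t\theta_t$.

### 2.3 Assumptions

The two assumptions are those of LZW.

**Assumption 1.** $\mu_q=\mathbb E|\epsilon_1|^q$ is finite for some $q>2$.

**Assumption 2.** $\Sigma$ is positive definite. For some $\psi>\max\{4,q\}$, the quantity $M_\psi=\max_{\ell\le p}\|X_{1\ell}\|_{2\psi}$ is finite, and

$$
B\ge16(\psi-1)M_\psi^4p^2/\lambda_{\min}(\Sigma)^2 .
$$

## 3. Main Results

### 3.1 Nagaev type upper bound

Following LZW, let $\lambda_0=\lambda_{\min}(\Sigma)/2$, $\lambda^*=\lambda_{\max}(\Sigma)$, $\mathcal K_q=\sup_{|\nu|=1}\mathbb E|\nu^\top X_1|^q$, and

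$$
W_q=\frac{\mu_q\mathcal K_q}{\lambda_0^qB^{q-1}},\qquad W_2=\frac{\sigma^2\lambda^*}{\lambda_0^2B},\qquad \Upsilon_{\varpi,\alpha}=\int_1^\infty\exp\Big(-\varpi\int_1^zu^{-\alpha}du\Big)dz .
$$

We always take $\eta_t\le1/\lambda^*$, so that $a_t=\lambda_0\eta_t\le1/2$. The step sizes enter our bound through the deterministic weights $w_t$ defined by

$$
g_T=1,\qquad g_{t-1}=1+(1-a_t)g_t,\qquad w_t=a_tg_t\qquad(1\le t\le T).\tag{3}
$$

Put $\Lambda_k=T^{-1}\sum_tw_t^k$ and $\Gamma=g_0-1=\sum_t\prod_{\ell=1}^t(1-a_\ell)$.

**Theorem 1 (Arbitrary step size).** *Suppose that Assumptions 1 and 2 hold and that $0<\eta_t\le1/\lambda^*$ for all $t$. Then (1) holds for every $T\ge1$, every unit vector $\omega$ and every $x>0$, with*

$$
C_0=(2\Gamma)^\psi,\qquad C_1=C_q\Lambda_q,\qquad C=C_q,\qquad C_2=c/\Lambda_2 .
$$

*Here $C_q$ depends only on $q$, and $c=1/3072$.*

The next two theorems are special cases. They carry the same numbers as their counterparts in LZW.

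**Theorem 2 (Polynomial decay step size).** *Under Assumptions 1 and 2, let $\eta_t=\eta_0t^{-\alpha}$ with $\alpha\in(0,1)$ and $\eta_0\le1/\lambda^*$. Define*

$$
N=\big\lceil(2/(\lambda_0\eta_0))^{1/(1-\alpha)}\big\rceil,\qquad T_0=\sum_{t=1}^N(N/t)^{\alpha q},\qquad
\kappa=5^q\times\begin{cases}1+(1-\alpha q)^{-1},&\alpha q<1,\\ 1+T_0/T,&\alpha q\ge1.\end{cases}
$$

*Then (1) holds for all $T\ge1$, unit vectors $\omega$ and $x>0$, with*

$$
C_0=(2\Upsilon_{\lambda_0\eta_0,\alpha})^\psi,\qquad C_1=C_q\kappa,\qquad C=C_q,\qquad C_2=c\,\kappa^{-2/q}.
$$

**Remark 3.** LZW also assume $\psi>(2q-4\alpha)/(2-\alpha)$, which we do not need. They state that $C,C_1,C_2$ depend only on $(q,\psi,\alpha)$. Theorem 2 gives this for every $T$ if $\alpha q<1$, and for $T\ge T_0$ otherwise. In all cases the constants can be chosen independently of $T$, $x$, $B$ and $p$, as functions of $(q,\alpha,\lambda_0\eta_0)$ alone.

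For $\alpha q>1$ the dependence on $\lambda_0\eta_0$ cannot be removed, so the printed statement is false if read literally (Proposition 7). In the borderline case $\alpha q=1$ with $T<T_0$, we do not decide whether this dependence is needed.

**Theorem 4 (Constant step size).** *Under Assumptions 1 and 2, let $\eta_t=\eta_0\le1/\lambda^*$. Then (1) holds for all $T\ge1$, unit vectors $\omega$ and $x>0$, with $C_0=(2/(\lambda_0\eta_0))^\psi$, $C_1=C=C_q$ and $C_2=c$.*

In particular, the lower bound on $\eta_0$ imposed by LZW is unnecessary.

### 3.2 Technical overview and proof sketch for main results

Fix $\omega$ and define the random counterpart of (3):

$$
h_T=\omega,\qquad h_{t-1}=\omega+(I-\eta_tA_t)h_t,\qquad z_t=|h_t|/g_t .
$$

The vector $h_t$ depends only on $A_{t+1},\dots,A_T$. By (2) and the symmetry of $A_t$,

$$
h_t^\top\Delta_t=(h_{t-1}-\omega)^\top\Delta_{t-1}+\eta_th_t^\top\mathcal E_t .
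$$

Summing over $t$ gives the decomposition used by LZW:

$$
T\omega^\top(\bar\theta_T-\theta^\star)=(h_0-\omega)^\top\Delta_0+S,\qquad S=\sum_t\sum_{i\in\mathcal B_t}\frac{\eta_t}{B}\,h_t^\top X_i\,\epsilon_i .\tag{4}
$$

Read from the last observation to the first, $S$ is a sum of martingale differences. Its predictable variance is at most $W_2\sum_tw_t^2z_t^2$. We need two facts, both under the hypotheses of Theorem 1.

**Lemma 5.** *We have $\|z_t\|_\psi\le1$ for all $t$, and $\|h_0-\omega\|_\psi\le\Gamma$.*

**Lemma 6 (Main technical lemma).**

$$
\mathbb E\Big(\sum_tw_t^2z_t^2-\sum_tw_t^2\Big)_+^{q/2}\lesssim B^{1-q/2}\sum_tw_t^q .
$$

Lemma 5 controls the initial error and the $q$-th moments of the summands of $S$. Lemma 6 splits the variance into a deterministic part, which produces the Gaussian term of (1), and an excess, which fits into the polynomial term.

## 4. Tightness of the Constants

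The following example justifies the correction in Remark 3. It is not used in the proofs of the upper bounds.

**Proposition 7.** *Fix $q>2$, $\psi>\max\{4,q\}$ and $\alpha\in(1/q,1)$. No positive constants $C,C_1,C_2$ depending only on $(q,\psi,\alpha)$ make (1) valid for all $T$, all $x>0$, all models satisfying Assumptions 1 and 2, and all step sizes $\eta_0t^{-\alpha}$ with $\eta_0\le1/\lambda^*$.*

**Proof.** Take $p=1$, $X_i=1$, $\omega=1$, $B=\lceil16(\psi-1)\rceil$ and $\theta_0=\theta^\star$. Let $\epsilon_i$ equal each of $\pm1$ with probability $\delta/2$, and $0$ otherwise. Both assumptions hold, with $W_q=2^qB^{1-q}\delta$ and $W_2=4\delta/B$.

Choose $\eta_0=(1-\alpha)T^{\alpha-1}/2$. Then $\sum_t\eta_t\le1/2$, so $h_1=\sum_t\prod_{\ell=2}^t(1-\eta_\ell)\ge T/2$. The coefficient of $\epsilon_1$ in $S$ is therefore

$$
\beta=\eta_1h_1/B\ge(1-\alpha)T^\alpha/(4B).
$$

Given the other errors, at least one of the two nonzero values of $\epsilon_1$ makes $|S|\ge\beta$. Thus (1) at $x=\beta/(2T)$ would imply

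$$
\delta/2\le C_14^qB^{1-q}T\beta^{-q}\delta+C\exp\big(-C_2BTx^2/(4\delta)\big).
$$

Divide by $\delta$ and let $\delta\to0$. This gives $C_1\ge(2B)^{-1}((1-\alpha)/16)^q\,T^{\alpha q-1}$, which is unbounded in $T$. ∎

The dependence on $\lambda_0\eta_0$ is dropped in the last inequality of display (17) of LZW. Their rates for fixed $\eta_0$ are unaffected.

## 5. Proofs

Let $\xi_i$ be independent uniform signs, independent of everything else. We use two textbook facts. The first is symmetrization: for independent integrable vectors $U_i$ and convex $\phi\ge0$,

$$
\mathbb E\phi\Big(\sum_i(U_i-\mathbb EU_i)\Big)\le\mathbb E\phi\Big(2\sum_i\xi_iU_i\Big).\tag{5}
$$

Indeed, if $(U_i')$ is an independent copy of $(U_i)$, convexity places $\mathbb E\phi(\sum_i\xi_i(U_i-U_i'))$ between the two sides. The second is Khintchine's inequality: for fixed vectors $u_i$ and $k\ge2$,

$$
\Big\|\sum_i\xi_iu_i\Big\|_k^2\le(k-1)\sum_i|u_i|^2 .\tag{6}
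$$

For scalars, see Bonami (1970). The vector case follows by summing over coordinates with Minkowski's inequality in $L^{k/2}$.

### 5.1 Some useful lemmas

Lemma 8 is a one-sided relative of the Burkholder–Rosenthal inequality (Burkholder, 1973) and of moment bounds for random walks with negative drift (Kiefer and Wolfowitz, 1956). Lemma 9 is an integrated form of Nagaev's inequality. We claim no novelty for these two lemmas, and we prove both.

**Lemma 8 (Negative drift).** *Let $Z_1,\dots,Z_n\ge0$ belong to $L^{q/2}$ and be adapted to a filtration $(\mathcal G_i)$. Put $m_i=\mathbb E(Z_i\mid\mathcal G_{i-1})$. Then*

$$
\mathbb E\Big(\sum_i(Z_i-2m_i)\Big)_+^{q/2}\lesssim\sum_i\mathbb EZ_i^{q/2}.
$$

**Proof.** Put $r=q/2>1$, $f(u)=u_+^r$, $\gamma=2^{1/(r-1)}-1$ and $K=(1+1/\gamma)^r$. For $u\in\mathbb R$ and $z\ge0$,

$$
f(u+z)\le f(u)+2zf'(u)+Kz^r .
$$

Indeed, if $z\le\gamma u$ then $f'(u+z)\le2f'(u)$, and otherwise $u+z\le(1+1/\gamma)z$.

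Let $L_i=\sum_{j\le i}(Z_j-2m_j)$, and take $u=L_{i-1}-2m_i$ and $z=Z_i$. Convexity gives $f(u)+2m_if'(u)\le f(L_{i-1})$. Hence

$$
\mathbb E\big(f(L_i)\mid\mathcal G_{i-1}\big)\le f(L_{i-1})+K\,\mathbb E(Z_i^r\mid\mathcal G_{i-1}).
$$

Take expectations and sum over $i$. ∎

**Lemma 9.** *Let $Y_1,\dots,Y_n$ be random vectors in $L^q$ that are independent and centered conditionally on some $\sigma$-field $\mathcal X$. Let $(\mathcal G_i)$ be any filtration to which they are adapted, and put $V=\sum_i\mathbb E(|Y_i|^2\mid\mathcal G_{i-1})$. For all constants $u,v>0$,*

$$
\mathbb E\Big(\Big|\sum_iY_i\Big|-u\Big)_+^q\lesssim v^{q/2}e^{-u^2/(192v)}+\sum_i\mathbb E|Y_i|^q+\mathbb E(V-v)_+^{q/2}.
$$

**Proof.** Let $Q=\sum_i|Y_i|^2$, $R=(Q-2v)_+$ and $G=|\sum_i\xi_iY_i|/\sqrt Q$, with $G=0$ when $Q=0$. By (5), applied conditionally on $\mathcal X$, it suffices to bound the $q$-th moment of

$$
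(2G\sqrt Q-u)_+\le\sqrt{8v}\,G\,\mathbf 1\{G^2>u^2/(8v)\}+2G\sqrt R .
$$

By (6), $\mathbb E(G^{2j}\mid Y)\le(2j)^j\le6^jj!$ for integers $j\ge1$, so $\mathbb E(e^{G^2/12}\mid Y)\le2$. Also $G^q\mathbf 1\{G^2>s\}\lesssim e^{-s/24}e^{G^2/12}$ for $s\ge0$. The $q$-th moment is therefore $\lesssim v^{q/2}e^{-u^2/(192v)}+\mathbb ER^{q/2}$. Finally, $R\le(Q-2V)_++2(V-v)_+$, and Lemma 8 applies to $Q-2V$. ∎

**Lemma 10 (One mini-batch).** *Under the hypotheses of Theorem 1, let $\nu$ be a fixed unit vector and put*

$$
\zeta_t(\nu)=\lambda_0^{-1}\big(|(A_t-\Sigma)\nu|-\nu^\top\Sigma\nu/4\big)_+ .
$$

*Then:*

(i) $\|(I-\eta_tA_t)\nu\|_\psi\le1-a_t$;

(ii) $|(I-\eta_tA_t)\nu|\le1-\tfrac32a_t+a_t\zeta_t(\nu)$ *and* $\mathbb E\zeta_t(\nu)^2\le1/12$;

(iii) $\mathbb E\zeta_t(\nu)^q\lesssim B^{1-q/2}$.

**Proof.** Write $s=\nu^\top\Sigma\nu\ge2\lambda_0$ and $D=(A_t-\Sigma)\nu=\sum_{i\in\mathcal B_t}(U_i-\mathbb EU_i)$, where $U_i=X_iX_i^\top\nu/B$. Assumption 2 gives

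$$
\big\||X_1|^2\big\|_\psi\le pM_\psi^2\le\frac{\lambda_0\sqrt B}{2\sqrt{\psi-1}},\qquad\text{hence}\qquad\sum_{i\in\mathcal B_t}\|U_i\|_\psi^2\le\frac{\lambda_0^2}{4(\psi-1)} .\tag{7}
$$

Thus $\mathbb E|D|^2\le\lambda_0^2/12$. By (5), (6) and Minkowski's inequality, $\|D\|_\psi^2\le4(\psi-1)\sum_i\|U_i\|_\psi^2\le\lambda_0^2$. The eigenvalues of $I-\eta_t\Sigma$ lie in $[0,1-2a_t]$, so

$$
|(I-\eta_tA_t)\nu|\le\sqrt{(1-2a_t)(1-\eta_ts)}+\eta_t|D|\le1-a_t-\eta_ts/2+\eta_t|D| .
$$

Since $\eta_ts\ge2a_t$, parts (i) and (ii) follow.

For (iii), Hölder's inequality and (7) give

$$
\sum_{i\in\mathcal B_t}\mathbb E|U_i|^2\le\frac{\mathbb E\big(|X_1^\top\nu|^{4/3}|X_1|^{8/3}\big)}B\le\frac{s^{2/3}(\mathbb E|X_1|^8)^{1/3}}B\le\Big(\frac{s^2\lambda_0^4}B\Big)^{1/3}=:v .
$$

Apply Lemma 9 to the independent vectors $U_i-\mathbb EU_i$ in their natural filtration, with $u=s/4$. Here $V\le v$. Using $e^{-z}\lesssim z^{-q}$ and (7),

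$$
\lambda_0^q\,\mathbb E\zeta_t(\nu)^q\lesssim(v^{3/2}/s^2)^q+B^{1-q}\,\mathbb E|X_1|^{2q}\le\lambda_0^q\big(B^{-q/2}+B^{1-q/2}\big).\qquad∎
$$

### 5.2 Proof of Lemma 5

Since $h_t$ is independent of $A_t$, Lemma 10(i) gives $\|h_{t-1}-\omega\|_\psi\le(1-a_t)\|h_t\|_\psi$. Backward induction with (3) yields $\|h_t\|_\psi\le g_t$. In particular, $\|h_0-\omega\|_\psi\le(1-a_1)g_1=\Gamma$. ∎

### 5.3 Proof of Lemma 6

*Step 1: a pathwise inequality.* Put $\zeta_t=\zeta_t(h_t/|h_t|)$, with $\zeta_t=0$ if $h_t=0$. By Lemma 10(ii),

$$
g_{t-1}z_{t-1}\le1\cdot1+\big(g_t-\tfrac32w_t\big)\cdot z_t+\tfrac12w_t\cdot(2\zeta_tz_t).
$$

The weights $1$, $g_t-\frac32w_t$ and $\frac12w_t$ are nonnegative and sum to $g_{t-1}$. Apply Jensen's inequality to $z^2-1$, which is convex and increasing on $[0,\infty)$. With $d_t=g_t(z_t^2-1)$, this gives

$$
\begin{aligned}
d_{t-1}&\le\big(g_t-\tfrac32w_t\big)(z_t^2-1)+\tfrac12w_t(4\zeta_t^2z_t^2-1)\\
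&=(1-a_t)d_t+2w_tz_t^2\big(\zeta_t^2-\tfrac14\big).
\end{aligned}\tag{8}
$$

Define running averages of the weights by

$$
b_0=0,\qquad b_t=(1-a_t)b_{t-1}+a_tw_t .\tag{9}
$$

Then $b_{t-1}(1-a_t)d_t=b_td_t-w_t^2(z_t^2-1)$. Multiply (8) by $b_{t-1}$ and sum over $t$. The terms $b_td_t$ telescope, and $b_0=d_T=0$, so

$$
\sum_tw_t^2(z_t^2-1)\le\sum_t2b_{t-1}w_tz_t^2\big(\zeta_t^2-\tfrac14\big).\tag{10}
$$

*Step 2: negative drift.* Reveal the mini-batches in the order $T,T-1,\dots,1$, so that $h_t$ and $z_t$ are predictable. Let $Z_t=2b_{t-1}w_tz_t^2\zeta_t^2$, and let $m_t$ be its conditional mean given the mini-batches after $t$. By Lemma 10(ii), $2m_t\le\frac14\cdot2b_{t-1}w_tz_t^2$. The right side of (10) is therefore at most $\sum_t(Z_t-2m_t)$. Lemmas 8, 10(iii) and 5 now yield

$$
\mathbb E\Big(\sum_tw_t^2(z_t^2-1)\Big)_+^{q/2}\lesssim\sum_t\mathbb EZ_t^{q/2}\lesssim B^{1-q/2}\sum_t(b_{t-1}w_t)^{q/2}.
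$$

*Step 3: the deterministic sum.* Since $b_{t-1}\le2b_t$ and $(b_tw_t)^{q/2}\le w_t^q+w_tb_t^{q-1}$, it remains to show that

$$
J:=\sum_tw_tb_t^{q-1}\lesssim\sum_tw_t^q .
$$

This is a weighted Hardy inequality in the style of Copson (1928), and we use the telescoping method of Elliott (1926). By convexity, $b_{t-1}^{q-1}\ge b_t^{q-1}+(q-1)b_t^{q-2}(b_{t-1}-b_t)$. Multiply by $(1-a_t)g_t\le g_{t-1}$, and note from (9) that $(1-a_t)(b_{t-1}-b_t)=a_t(b_t-w_t)$. We obtain

$$
g_{t-1}b_{t-1}^{q-1}\ge g_tb_t^{q-1}+(q-2)w_tb_t^{q-1}-(q-1)w_t^2b_t^{q-2}.
$$

Summing over $t$ and applying Hölder's inequality,

$$
\frac{q-2}{q-1}\,J\le\sum_tw_t^2b_t^{q-2}\le J^{\frac{q-2}{q-1}}\Big(\sum_tw_t^q\Big)^{\frac1{q-1}} .
$$

Hence $J\lesssim\sum_tw_t^q$. ∎

### 5.4 Proof of Theorem 1

By Lemma 5 and Markov's inequality,

$$
\mathbb P\big(|(h_0-\omega)^\top\Delta_0|>Tx/2\big)\le(2\Gamma)^\psi|\Delta_0|^\psi/(Tx)^\psi .
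$$

The summands $Y_i=B^{-1}\eta_th_t^\top X_i\epsilon_i$, $i\in\mathcal B_t$, of $S$ are independent and centered given the design $\mathcal X=\sigma(X_1,\dots,X_{TB})$. They are adapted to the filtration that reveals the pairs $(X_i,\epsilon_i)$ in decreasing order of $i$. For $i\in\mathcal B_t$, the vector $h_t$ is known before pair $i$ is revealed. Since $\eta_t|h_t|=w_tz_t/\lambda_0$ and $\mathbb Ez_t^q\le1$,

$$
V=\frac{\sigma^2}B\sum_t\eta_t^2h_t^\top\Sigma h_t\le W_2\sum_tw_t^2z_t^2,\qquad\sum_i\mathbb E|Y_i|^q\le T\Lambda_qW_q .
$$

Take $v=W_2\sum_tw_t^2=T\Lambda_2W_2$. Lemma 6, together with $\sigma^q\le\mu_q$ and $(\lambda^*)^{q/2}\le\mathcal K_q$, gives

$$
\mathbb E(V-v)_+^{q/2}\lesssim W_2^{q/2}B^{1-q/2}\,T\Lambda_q\le T\Lambda_qW_q .
$$

By Markov's inequality and Lemma 9,

$$
\mathbb P(|S|>2u)\le u^{-q}\,\mathbb E(|S|-u)_+^q\lesssim(v/u^2)^{q/2}e^{-u^2/(192v)}+T\Lambda_qW_q\,u^{-q}.
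$$

The factor $(v/u^2)^{q/2}$ can be dropped. It is at most one when $u^2\ge v$, and when $u^2<v$ every probability is at most $2e^{-u^2/(192v)}$. Take $u=Tx/4$ and use (4). ∎

### 5.5 Proof of Theorems 2, 4

It remains only to evaluate the weights. For a constant step size, $g_t\le1/(\lambda_0\eta_0)$. Hence $w_t\le1$ and $\Gamma\le1/(\lambda_0\eta_0)$, which proves Theorem 4.

Now let $a_t=\lambda_0\eta_0t^{-\alpha}$. For $z\in[t,t+1]$,

$$
\prod_{\ell=1}^t(1-a_\ell)\le\exp\Big(-\lambda_0\eta_0\int_1^zu^{-\alpha}du\Big),
$$

so $\Gamma\le\Upsilon_{\lambda_0\eta_0,\alpha}$. The sequence $ta_t$ increases by at most $1/2$ per step, and $N$ is the first index at which it is at least $2$. Thus $2\le Na_N\le5/2$. Put $\tau=\min\{N,T\}$.

For $t\ge N$ we have $1/a_{t+1}-1/a_t\le\alpha/(ta_t)\le1/2$. Backward induction from $g_T=1$ then gives $g_t\le2/a_t$ for $N\le t\le T$, because

$$
1+(1-a_{t+1})\frac2{a_{t+1}}=\frac2{a_{t+1}}-1\le\frac2{a_t}.
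$$

Hence $w_t\le2$ for $t>\tau$. Also $g_\tau\le\tau$, whether $\tau=N$ or $\tau=T$. Since $g_{t-1}\le1+g_t$, for $t\le\tau$ we get $w_t\le2\tau a_t\le5(\tau/t)^\alpha$. Therefore

$$
\Lambda_q\le5^q\Big(1+\frac1T\sum_{t=1}^\tau(\tau/t)^{\alpha q}\Big).
$$

The sum is at most $T_0$, and it is at most $\tau/(1-\alpha q)$ if $\alpha q<1$. So $\Lambda_q\le\kappa$ and $\Lambda_2\le\Lambda_q^{2/q}\le\kappa^{2/q}$. Theorem 2 follows from Theorem 1. ∎

## 6. Discussion and Future Directions

The core of the proof is inequality (10) together with Lemma 8. Two of the computations serve only to make the constants uniform. If the constants may depend on $B$, Lemma 10(iii) can be replaced by the immediate bound $\mathbb E\zeta_t(\nu)^q\le1$. If they may depend on $\max_tw_t$, which is bounded uniformly in $T$ in both regimes, Step 3 of Section 5.3 reduces to $b_t\le\max_\ell w_\ell$.

Linearity is what makes $h_t$ a function of the later mini-batches alone. For a nonlinear objective the corresponding vector also depends on the past, and it would be interesting to find a substitute for (10) in that setting.

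## References

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2):335–402, 1970.

D. L. Burkholder. Distribution function inequalities for martingales. *The Annals of Probability*, 1(1):19–42, 1973.

E. T. Copson. Note on series of positive terms. *Journal of the London Mathematical Society*, 3:49–51, 1928.

E. B. Elliott. A simple exposition of some recently proved facts as to convergency. *Journal of the London Mathematical Society*, 1:93–96, 1926.

J. Kiefer and J. Wolfowitz. On the characteristics of the general queueing process, with applications to random walk. *The Annals of Mathematical Statistics*, 27(1):147–161, 1956.

J. Li, Z. Lou, J. Schmidt-Hieber, and W. B. Wu. Statistical guarantees for high-dimensional stochastic gradient descent. In *Advances in Neural Information Processing Systems*, 2025. arXiv:2510.12013.

Z. Lou, W. Zhu, and W. B. Wu. Beyond sub-Gaussian noises: Sharp concentration analysis for stochastic gradient descent. *Journal of Machine Learning Research*, 23(46):1–22, 2022.

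M. Mollenhauer and C. Fiedler. Fuk-Nagaev inequality in smooth Banach spaces: Optimum bounds for distributions of heavy-tailed martingales. Preprint, arXiv:2512.10012, 2025.

S. V. Nagaev. Large deviations of sums of independent random variables. *The Annals of Probability*, 7(5):745–789, 1979.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4):838–855, 1992.

A. Suvorikova, E. Gladin, D. Dvinskikh, A. Agafonov, M. Alkousa, Y. Dorn, V. Matyukhin, and A. Gasnikov. Clipped or unclipped? Finite-sample trade-offs for averaged SGD under heavy-tailed noise. Preprint, arXiv:2609.32962, 2026.

W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds. Preprint, arXiv:2609.30499, 2026.

D. Zhang, Z. Lou, and W. B. Wu. Sharp concentration analysis of online stochastic approximation algorithms. Manuscript, n.d.
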